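# Sharp Generalization Analysis for Coordinate-Wise Zeroth-Order Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) algorithms train a model from function values alone. Liu et al. (2024) showed that ZO-SGD, ZO-GD and ZO-SVRG with coordinate-wise differences satisfy first-order generalization bounds when the smoothing parameter is $\mu=O(1/(dn))$, where $d$ is the dimension and $n$ is the sample size. We determine the true dependence on $\mu$. Let $L$ and $\beta$ be the Lipschitz and smoothness constants, $b=\beta\mu\sqrt d$, and $H$ a curvature-weighted sum of the step sizes. We bound the generalization error by a constant times
$$\frac{L^2H}{n}+\frac{LbH}{\sqrt n}+\min\{\beta b^2H^2,\ LbH\}.$$
In high dimension we prove a matching lower bound for ZO-GD, ZO-SVRG and multi-pass convex ZO-SGD. For bounded $H$, the first-order rate therefore holds up to $\mu\asymp1/\sqrt{dn}$ and no further, while uniform stability cannot certify it beyond $1/(n\sqrt d)$. We then show that a random shift of the differences removes the restriction on $\mu$ at no extra query cost. For ZO-SVRG with $S$ stages, we also improve the nonconvex rate from $S^{3\beta C}/n$ to $S^{\beta C}/n$ and the convex rate from $S^{2\beta C}/n$ to $(\log S)/n$, where $C$ is the step-size constant.

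## 1 Introduction

ZO optimization is used when a loss can be evaluated but not differentiated, as in black-box attacks and prompt tuning. The gradient is replaced by a finite difference of radius $\mu$, taken along random directions (1-point and 2-point estimates) or along the $d$ axes (coordinate-wise estimates). The radius cannot be arbitrarily small in practice, because errors in the function values are divided by $\mu$. It is thus important to know how large $\mu$ can be before generalization suffers.

Nikolakakis et al. (2022) extended the stability analysis of Hardt et al. (2016) to 2-point ZO-SGD. Liu et al. (2024), the closest work to ours, treated three algorithms and three families of estimators. Their central finding (Theorems 3, 6 and 9 there) is that coordinate-wise estimates recover the first-order bounds. Their argument charges an error $\beta\mu d$ at every step, and so requires $\mu=O(1/(dn))$.

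Later work has addressed random directions and exact gradients. Zeng & Lei (2026) analyze 2-point ZO-SGD on convex losses with steps $\alpha\lesssim1/\sqrt T$ and $\mu\lesssim1/(d\sqrt n)$. Zeng et al. (2026) remove the condition on $\mu$ for spherical directions in convex-concave problems. Both stability bounds contain a term of order $\alpha\sqrt{T/n}$. Lei et al. (2026) obtain optimal risk bounds for first-order SVRG with random snapshots on convex and strongly convex losses, with much larger steps than we consider. These results do not settle the coordinate-wise case, where the estimate need not be the gradient of any function.

We make the following contributions.

- We give a framework in which the estimation error enters the generalization bound either squared or divided by $\sqrt n$. It enlarges the admissible range of $\mu$ for all three algorithms (Table 1).
- We construct smooth losses on which exact finite differences attain the bound. The new range of $\mu$ is therefore sharp, and it cannot be derived from uniform stability.
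- We prove that the randomly shifted differences of Gupal (1977) give the first-order bounds for every $\mu>0$.
- We show that ZO-SVRG has the rates of full-batch GD. The same argument improves the bounds of Liu et al. for ZO-GD and ZO-SVRG with random directions.

**Table 1.** Orders of the bounds for coordinate-wise estimates, with steps $C/t$, or $C/(sm)$ in stage $s$ of ZO-SVRG. NC, C and SC mean nonconvex, convex and strongly convex, and $\vartheta=\beta C/(\beta C+1)$. With shifted differences the last column is not needed. The starred entry is stated by Liu et al. for steps up to $1/\beta$.

| Algorithm | Problem | Liu et al., $\mu\lesssim\frac1{dn}$ | This paper | Valid for $\mu\sqrt{dn}\lesssim$ |
|---|---|---|---|---|
| ZO-SGD | NC, bounded | $T^\vartheta/n$ | $T^\vartheta/n$ | $T^{-\vartheta/2}$ |
| ZO-GD | NC | $T^{\beta C}/n$ | $T^{\beta C}/n$ | $T^{-\beta C/2}$ |
| ZO-SGD, ZO-GD | C | $(\log T)/n$ | $(\log T)/n$ | $(\log T)^{-1/2}$ |
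| ZO-SGD, ZO-GD | SC | $1/n$ | $1/n$ | $1$ |
| ZO-SVRG | NC | $S^{3\beta C}/n$ | $S^{\beta C}/n$ | $S^{-\beta C/2}$ |
| ZO-SVRG | C | $S^{2\beta C}/n$ | $(\log S)/n$ | $(\log S)^{-1/2}$ |
| ZO-SVRG | SC | $S/n$ (\*) | $1/n$ | $1$ |

## 2 Preliminaries

### 2.1 Notations

Norms are Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We write $e_i$ for the basis vectors, $\mathbf 1$ for the all-ones vector, $\mathbb B$ for the closed unit ball and $\mathbb I\{\cdot\}$ for an indicator.

### 2.2 Problem Setup

Let $D=(z_1,\dots,z_n)$ be an i.i.d. sample. Put $R(w)=\mathbb E_zf(w,z)$ and $R_D(w)=\frac1n\sum_if(w,z_i)$, where $f(0,\cdot)$ is integrable. The generalization error of an algorithm $\mathcal A$ is
$$\epsilon_{\rm gen}=\mathbb E[R(\mathcal A(D))-R_D(\mathcal A(D))].$$
Its uniform stability is the supremum of $\mathbb E[f(\mathcal A(D),z)-f(\mathcal A(D'),z)]$ over $z$ and over neighboring datasets $D,D'$, which differ in one example.

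**Definition 1.** For $\lambda\in[-\beta,\beta]$, the class $\mathcal F(L,\beta,\lambda)$ consists of the losses on $\mathbb R^d$ such that

(i) each $f(\cdot,z)$ is $\beta$-smooth and $f(\cdot,z)-\frac\lambda2\|\cdot\|^2$ is convex;

(ii) $\|\nabla f(w,z)-\nabla f(w,z')\|\le2L$ for all $w,z,z'$.

The cases NC, C and SC are $\lambda=-\beta$, $\lambda=0$ and $\lambda=\gamma>0$. Condition (ii) is weaker than the $L$-Lipschitz assumption of Liu et al., and is compatible with strong convexity on all of $\mathbb R^d$. We assume $f\in\mathcal F(L,\beta,\lambda)$ throughout.

Each algorithm starts from a fixed $w_1$, iterates $w_{t+1}=w_t-\alpha_tV_t$, and outputs $w_{T+1}$. Given a gradient estimator $g$, its average $g_D(w)=\frac1n\sum_ig(w,z_i)$ and i.i.d. uniform indices $i_t$, the directions are
$$V_t=\begin{cases}g(w_t,z_{i_t})&\text{(ZO-SGD)},\\ g_D(w_t)&\text{(ZO-GD)},\\ g(w_t,z_{i_t})-g(\tilde w,z_{i_t})+g_D(\tilde w)&\text{(ZO-SVRG)}.\end{cases}$$
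ZO-SVRG runs $S$ stages of $m$ steps, and $\tilde w$ is the iterate at the start of the current stage. A random estimator is drawn afresh at each step. In ZO-SVRG the first two terms share that draw, and $g_D(\tilde w)$ is drawn independently once per stage.

Define
$$h_t=\alpha_t\prod_{j=t+1}^T(1-\lambda\alpha_j),\qquad H_t=\sum_{j=t+1}^Th_j,\qquad H=H_0 .$$
Telescoping gives $\lambda H_t=1-\prod_{j>t}(1-\lambda\alpha_j)$. Hence, if $\alpha_t\le C/t$ and $\lambda\alpha_t\le1$,
$$H\le(eT)^{\beta C}/\beta\ \ \text{(NC)},\qquad H\le C\log(eT)\ \ \text{(C)},\qquad H\le1/\gamma\ \ \text{(SC)}.\tag{1}$$
For ZO-SVRG with steps at most $C/(sm)$ in stage $s$, (1) holds with $S$ in place of $T$.

### 2.3 ZO Gradient Estimation

**Coordinate-Wise Gradient Estimation.** The forward and central estimates are
$$g_i(w,z)=\frac{f(w+\mu e_i,z)-f(w,z)}{\mu},\qquad g_i(w,z)=\frac{f(w+\mu e_i,z)-f(w-\mu e_i,z)}{2\mu}.\tag{2}$$
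We write
$$b=\beta\mu\sqrt d,\qquad \Psi(H)=\frac{L^2H}{n}+\frac{LbH}{\sqrt n}+\min\{\beta b^2H^2,\ LbH\}.$$

**Shifted Coordinate-Wise Gradient Estimation.** Let $\xi$ be uniform on $[-1,1]^d$, and let $\xi^{i,\pm}$ be $\xi$ with its $i$-th entry replaced by $\pm1$. The estimator of Gupal (1977) is
$$g_i(w,z)=\frac{f(w+\mu\xi^{i,+},z)-f(w+\mu\xi^{i,-},z)}{2\mu}.\tag{3}$$
Like the central estimate, it uses $2d$ function values.

**Random Gradient Estimation.** Let $u_1,\dots,u_K$ be i.i.d. and rotation invariant, with $\mathbb E\|u_k\|^2=d$ and $\mathbb E\|u_k\|^4\le d(d+2)$. This includes the Gaussian, sphere and ball distributions. The 1-point and central 2-point estimates are
$$\frac1K\sum_k\frac{f(w+\mu u_k,z)}{\mu}u_k,\qquad \frac1K\sum_k\frac{f(w+\mu u_k,z)-f(w-\mu u_k,z)}{2\mu}u_k .$$

**Definition 2.** An estimator is $(\kappa,M)$-regular, where $\kappa\ge\beta$, if each $\mathbb Eg(\cdot,z)$ is the gradient of a function satisfying (i) and, with the same draw in both terms,
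$$\|g(w,z)-g(w',z)\|_{L^2}\le\kappa\|w-w'\|,\qquad \mathbb E\|g(w,z)-g(w,z')\|\le2M .$$

**Lemma 1.**

(a) Both estimates in (2) satisfy $\|g(w,z)-\nabla f(w,z)\|\le b/2$.

(b) The exact gradient and the estimate (3) are $(\beta,L)$-regular. If $\alpha(\beta+\lambda)\le2$, both satisfy
$$\|w-w'-\alpha(g(w,z)-g(w',z))\|_{L^2}\le(1-\lambda\alpha)\|w-w'\|.$$

(c) For $d\ge2$, the central 2-point estimate is regular with $\kappa/\beta=M/L=1+2\sqrt{d/K}$.

(d) If $f$ is $L$-Lipschitz and $|f(w,z)-f(w,z')|\le1$, the 1-point estimate is regular with $\kappa=\beta+\frac L\mu\sqrt{d/K}$ and $M=L+\frac1{2\mu}\sqrt{d/K}$.

## 3 A Second-Order Generalization Analysis Framework

We compare a ZO algorithm with a stable reference algorithm run on the same data. The ZO algorithm itself need not be stable. The first lemma is a mean-square form of the recursion of Hardt et al. (2016).

**Lemma 2 (Growth Recursion).** Let $G_t^D$ (reference) and $\tilde G_t^D$ (actual) be random update maps. In round $t$ all maps share one draw, which is independent of the data and of the other rounds. Suppose that, for all $w,w'$ and neighboring $D,D'$,
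$$\|G_t^D(w)-G_t^D(w')\|_{L^2}\le\eta_t\|w-w'\|,\quad \mathbb E\|G_t^D(w)-G_t^{D'}(w)\|\le\sigma_t,\quad \|\tilde G_t^D(w)-G_t^D(w)\|\le\tau_t .$$
Then the reference output $\bar w$ and the actual output $w$, computed from a common starting point, satisfy
$$\mathbb E\|\bar w(D)-\bar w(D')\|\le\sum_t\sigma_t\prod_{j>t}\eta_j,\qquad \|w(D)-\bar w(D)\|_{L^2}\le\sum_t\tau_t\prod_{j>t}\eta_j .$$

The gap $R-R_D$ has a small gradient at a stable output, so moving away from that output costs little. The next lemma makes this precise. Its proof combines the second-moment argument of Bousquet & Elisseeff (2002), the study of gradient gaps by Lei (2023), and a smoothness expansion as in Lei & Ying (2020).

**Lemma 3.** Let $I\subseteq[n]$ and $\Phi(w)=\frac1n\sum_{i\in I}(R(w)-f(w,z_i))$. Let $\bar w$ be the output of a randomized algorithm, and let $\bar w^{(i)}$ be its output when $z_i$ is replaced by an independent copy. Suppose $\mathbb E\|\bar w-\bar w^{(i)}\|\le\delta$ for all $i\in I$. Then $|\mathbb E\Phi(\bar w)|\le2L\delta$. Moreover, every random vector $w$ with $\|w-\bar w\|_{L^2}\le\Delta$ satisfies
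$$|\mathbb E\Phi(w)|\le3L\delta+\min\Big\{2L\Delta,\ \frac{2L\Delta}{\sqrt n}+3\beta\Delta^2\Big\}.$$

For ZO-SVRG we treat a whole stage as one round. The two snapshot terms cancel in expectation, so they affect the expansion only at second order.

**Lemma 4.** Consider an SVRG stage whose steps sum to $a$. With a $(\kappa,M)$-regular estimator, the stage map satisfies the first two conditions of Lemma 2 with
$$\eta=\exp(-\lambda a+42\kappa^2a^2),\qquad \sigma=6Mae^{\kappa a}/n .$$
If the reference uses exact gradients and the actual map uses (2), the third condition holds with $\tau=\frac32bae^{\beta a}$.

## 4 Applications

### 4.1 ZO-SGD and ZO-GD Generalization Analysis

**Coordinate-Wise Gradient Estimation.** The step-size condition below covers all the steps in Theorems 3 and 6 of Liu et al. It is void in the nonconvex case.

**Theorem 1.** Let $\alpha_t(\beta+\lambda)\le2$. For every $\mu>0$, ZO-SGD and ZO-GD with either estimate in (2) satisfy
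$$|\epsilon_{\rm gen}|\le6\Psi(H).$$
If $f\in[0,1]$ and $\alpha_t\le C/t$, ZO-SGD also satisfies $|\epsilon_{\rm gen}|\le2T^\vartheta/n+6\Psi(T^\vartheta/\beta)$, where $\vartheta=\beta C/(\beta C+1)$.

**Remark 1.** Put
$$\mu_*=\frac{L}{\beta\sqrt{dn\min\{n,\,1+\beta H\}}}.$$
If $\mu\le\mu_*$, each term of $\Psi(H)$ is at most the first-order rate $L^2H/n$. If $\mu\ge\mu_*$, then $\Psi(H)\ge\frac{\mu}{2\mu_*}\cdot\frac{L^2H}{n}$, by the second term when $\beta H\le1$ and by the third otherwise. Substituting (1) gives the ranges in Table 1.

**Shifted Coordinate-Wise Gradient Estimation.** With the shift, the terms involving $\mu$ disappear.

**Theorem 2.** Let $\alpha_t(\beta+\lambda)\le2$. For every $\mu>0$ and every $d$, ZO-SGD and ZO-GD with the estimate (3) satisfy
$$|\epsilon_{\rm gen}|\le4L^2H/n .$$
If $f$ is $L$-Lipschitz, their uniform stability is at most $2L^2H/n$. If $f\in[0,1]$ and $\alpha_t\le C/t$, ZO-SGD also satisfies $|\epsilon_{\rm gen}|\le(2+4L^2/\beta)T^\vartheta/n$.

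For convex losses, the stability bound equals that of Hardt et al. (2016) for exact gradients, with the same constant and the same steps.

### 4.2 ZO-SVRG Generalization Analysis

Let $a_s$ be the sum of the steps in stage $s$, and put
$$A_\kappa=\kappa^2\sum_{s=1}^Sa_s^2,\qquad \Lambda_\kappa=3\exp\big(43A_\kappa+2\sqrt{A_\kappa}\big).$$
For steps at most $C/(sm)$ we have $A_\beta\le2\beta^2C^2$, so $\Lambda_\beta$ is bounded in terms of $\beta C$ alone.

**Theorem 3.** Let $\lambda\alpha_t\le1/2$. For every $\mu>0$, ZO-SVRG with either estimate in (2) satisfies
$$|\epsilon_{\rm gen}|\le6\Psi(\Lambda_\beta H)\le6\Lambda_\beta^2\,\Psi(H).$$

**Theorem 4.** Let $\lambda\alpha_t\le1/2$. ZO-SVRG with a $(\kappa,M)$-regular estimator satisfies
$$|\epsilon_{\rm gen}|\le4\Lambda_\kappa LMH/n .$$
The same holds for ZO-GD, which is the case $m=1$. In particular, the estimate (3) gives $|\epsilon_{\rm gen}|\le4\Lambda_\beta L^2H/n$ for every $\mu>0$.

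**Remark 2.** Consider the estimates in Lemma 1(c,d). The steps that Liu et al. prescribe for them (Theorems 4, 5, 7 and 8 there) are at most $C'/(\kappa sm)$, with $C'$ independent of $d$, $K$ and $\mu$. Also $LM/\kappa\le1+L^2/\beta$. Theorem 4 therefore gives $O(\log(eS)/n)$ for convex losses and $O((eS)^{C'\beta/\kappa}\log(eS)/n)$ for nonconvex losses, with dimension-free constants. The last exponent tends to zero as $d/K$ grows. The earlier bounds grow as a fixed power of $S$ in both cases.

## 5 Lower Bounds

**Theorem 5.** Let $n\ge2$, $\lambda\in[-\beta,\beta/2]$, $0<\alpha_t\le1/\beta$, $b>0$ and $w_1=0$. Put $t_0=1$ for ZO-GD and ZO-SVRG, and $t_0=\lceil n\log(2n)\rceil$ for ZO-SGD. Let $T>t_0$. There is $d_0$ such that the following hold for all $d\ge d_0$, for $\mu=b/(\beta\sqrt d)$ and for either estimate in (2), with an absolute constant $c>0$.

(a) Some $f\in\mathcal F(L,\beta,\lambda)$ and some distribution have $\epsilon_{\rm gen}\ge c\,\Psi(H_{t_0})$.

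(b) For some $f\in\mathcal F(L,\beta,\lambda)$, the uniform stability is at least $cLbH_{t_0}$.

If $\lambda=0$ and $b\le L$, these losses can be taken $3L$-Lipschitz. For ZO-GD and ZO-SVRG,
$$d_0=O\Big(n^2+\Big(\frac{nb}{\alpha_1\beta L}\Big)^2+\frac1{(\beta H_1)^2}\Big).$$

**Remark 3.** If $\alpha_2\ge\alpha_1/2$, then $h_1\le4h_2$ and so $H\le5H_1$. Thus $\Psi(H)$ is the exact worst-case order for ZO-GD, and for ZO-SVRG when $A_\beta$ is bounded.

For ZO-SGD with $\lambda\ge0$, the ratio $h_t/\alpha_t$ is nondecreasing. Hence $H_{t_0}\asymp H$ once a constant fraction of $\sum_t\alpha_t$ comes after time $t_0$. This holds for constant steps with $T\ge2t_0$, and for steps $C/t$ with $T\ge(t_0+1)^2$.

In all these cases $\mu_*$ is the sharp threshold for the first-order rate. By (b), uniform stability has that rate only if $\mu=O(L/(\beta n\sqrt d))$.

The proof uses two known devices from nonsmooth convex learning: a code of separated directions (Feldman, 2016), and storage of the sample in the iterate (Schliserman et al., 2024; Livni, 2024). The new step is to make the finite differences of a smooth function, which is convex when $\lambda\ge0$, move the iterate along the chosen direction at speed $\Omega(b)$.

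## 6 Conclusion

We identified the worst-case generalization error of coordinate-wise ZO-GD, ZO-SVRG and multi-pass convex ZO-SGD as a function of the smoothing parameter, and showed that a random shift removes this dependence. Our lower bounds require $d=\Omega(n^2)$ and use unbounded losses. We do not claim sharpness in lower dimension, for ZO-SGD with few passes or nonconvex losses, or for the subclass of $[0,1]$-valued losses.

## References

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

A. M. Gupal. A method for the minimization of almost-differentiable functions. *Cybernetics*, 1977.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

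Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023.

Y. Lei, Z. Wang and X. Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

X. Liu, H. Zhang, B. Gu and H. Chen. General stability analysis for zeroth-order optimization algorithms. *ICLR*, 2024.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

K. Nikolakakis, F. Haddadpour, D. Kalogerias and A. Karbasi. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022.

M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

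O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.

S. Zeng and Y. Lei. Stochastic gradient methods: Bias, stability and generalization. *JMLR*, 27(6):1–55, 2026.

S. Zeng, Y. Lei and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

## A Properties of the ZO Gradient Estimates

If $F$ satisfies (i), then for all $w,w'$ there is a symmetric matrix $J$ with
$$\nabla F(w)-\nabla F(w')=J(w-w'),\qquad \lambda I\preceq J\preceq\beta I.\tag{4}$$
For $F\in C^2$, take the average Hessian on the segment. In general, mollify $F$ and take a limit point of these matrices.

**Proof of Lemma 1.** (a) By smoothness, each one-sided difference quotient is within $\beta\mu/2$ of $\partial_if$. The same holds for the average of two such quotients.

(b) For the exact gradient, use (ii) and (4), noting that $\|I-\alpha J\|\le1-\lambda\alpha$ when $\alpha(\beta+\lambda)\le2$.

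Let $\hat\nabla\varphi$ denote the estimate (3) applied to a smooth function $\varphi$. By the fundamental theorem of calculus,
$$(\hat\nabla\varphi(w))_i=\mathbb E\big[\partial_i\varphi(w+\mu\xi)\mid\xi_j,\ j\ne i\big].$$
So the mean of (3) is the gradient of $\mathbb Ef(\cdot+\mu\xi,z)$, which satisfies (i). Jensen's inequality in each coordinate gives, for any fixed vector $v$,
$$\|v-\hat\nabla\varphi(w)\|_{L^2}\le\|v-\nabla\varphi(w+\mu\xi)\|_{L^2}.$$
Taking $v=0$ with $\varphi_1=f(\cdot,z)-f(\cdot+w'-w,z)$ or $\varphi_2=f(\cdot,z)-f(\cdot,z')$ proves regularity. Taking $v=w-w'$ and $\varphi=\alpha\varphi_1$ reduces the last claim to the exact-gradient case at $w+\mu\xi$ and $w'+\mu\xi$.

(c, d) Write $u=r\omega$, with $\omega$ uniform on the unit sphere and independent of $r$. Flaxman et al. (2005) show that $\mathbb E[\varphi(w+\rho\omega)\omega]=\frac\rho d\nabla\mathbb E\varphi(w+\rho v)$ for $v$ uniform on $\mathbb B$. Since $\mathbb Er^2/d=1$, the mean of either estimate is the gradient of $f(\cdot,z)$ convolved with a probability measure. This preserves (i) and (ii).

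The functions $\varphi_1$ and $\varphi_2$ are Lipschitz with constants $\ell=\beta\|w-w'\|$ and $\ell=2L$ respectively. The estimate of either has mean of norm at most $\ell$. Its $L^2$ norm is therefore at most $\ell+\sqrt{m_2/K}$, where $m_2$ is the second moment for one direction.

For (d), $m_2\le d\sup|\varphi|^2/\mu^2$, with $|\varphi_1|\le L\|w-w'\|$ and $|\varphi_2|\le1$.

For (c) we use concentration, following Shamir (2017). The map $\omega\mapsto[\varphi(w+\mu r\omega)-\varphi(w-\mu r\omega)]/(2\mu)$ is odd and $r\ell$-Lipschitz. By the Poincaré inequality on the sphere, its second moment is at most $r^2\ell^2/(d-1)$. Hence $m_2\le\ell^2d(d+2)/(d-1)\le4d\ell^2$. ∎

## B Proof of the Analysis Framework

**Proof of Lemma 2.** Let $\bar w_t,\bar w'_t$ be the reference iterates on $D,D'$. Inserting $G_t^D(\bar w'_t)$ and conditioning on the past gives
$$\mathbb E\|\bar w_{t+1}-\bar w'_{t+1}\|\le\eta_t\mathbb E\|\bar w_t-\bar w'_t\|+\sigma_t .$$
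Inserting $G_t^D(w_t)$ gives $\|w_{t+1}-\bar w_{t+1}\|_{L^2}\le\eta_t\|w_t-\bar w_t\|_{L^2}+\tau_t$. Unroll both recursions. ∎

**Proof of Lemma 3.** The function $\phi(w,z)=R(w)-f(w,z)$ is $2L$-Lipschitz and $2\beta$-smooth in $w$, and so is $\Phi$. Both $\phi$ and $\nabla\phi$ have mean zero in $z$. Since $\bar w^{(i)}$ is independent of $z_i$, we have $\mathbb E\phi(\bar w^{(i)},z_i)=0$. This gives $|\mathbb E\Phi(\bar w)|\le2L\delta$.

Let $\Phi^{(i)}$ be $\Phi$ with $z_i$ replaced by its copy. By the same independence,
$$\mathbb E\langle\nabla\phi(\bar w^{(i)},z_i),\nabla\Phi^{(i)}(\bar w^{(i)})\rangle=0 .$$
Compare this inner product with $\langle\nabla\phi(\bar w,z_i),\nabla\Phi(\bar w)\rangle$. All four vectors have norm at most $2L$. The first factors differ by at most $2\beta\|\bar w-\bar w^{(i)}\|$, and the second factors by at most $2\beta\|\bar w-\bar w^{(i)}\|+2L/n$. Therefore
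$$\mathbb E\|\nabla\Phi(\bar w)\|^2=\frac1n\sum_{i\in I}\mathbb E\langle\nabla\phi(\bar w,z_i),\nabla\Phi(\bar w)\rangle\le8L\beta\delta+\frac{4L^2}n .$$
Smoothness and the Cauchy–Schwarz inequality now give
$$\mathbb E|\Phi(w)-\Phi(\bar w)|\le\Delta\sqrt{8L\beta\delta}+\frac{2L\Delta}{\sqrt n}+\beta\Delta^2\le L\delta+\frac{2L\Delta}{\sqrt n}+3\beta\Delta^2 .$$
The left side is also at most $2L\Delta$. ∎

**Proof of Lemma 4.** Index the steps of the stage by $j=0,\dots,m-1$.

*Expansion.* Run the stage from fixed points $w_0,w_0'$ with the same data and draws. Put $\delta_j=w_j-w'_j$ and $Y_j=V_j-V'_j$. Regularity gives $\|Y_j\|_{L^2}\le\kappa(\|\delta_j\|_{L^2}+2\|\delta_0\|)$. The quantity in parentheses thus grows by a factor of at most $1+\kappa\alpha_j$ per step, and stays below $3e^{\kappa a}\|\delta_0\|$. If $\kappa a\ge1$ this suffices, because $3e^{\kappa a}\le\exp(-\lambda a+4\kappa^2a^2)$.

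If $\kappa a<1$, then $\|\delta_j-\delta_0\|_{L^2}\le3e\kappa a\|\delta_0\|$ for all $j\le m$. Write $\mathbb Eg_D=\nabla F$, where $F$ satisfies (i). The means of the snapshot terms cancel, so $\mathbb EY_j=\mathbb E[\nabla F(w_j)-\nabla F(w'_j)]$. By (4),
$$\langle\delta_0,\mathbb EY_j\rangle\ge\lambda\|\delta_0\|^2-\beta\|\delta_0\|\,\mathbb E\|\delta_j-\delta_0\|\ge(\lambda-3e\kappa^2a)\|\delta_0\|^2 .$$
Consequently
$$\mathbb E\|\delta_m\|^2=\|\delta_0\|^2-2\sum_j\alpha_j\langle\delta_0,\mathbb EY_j\rangle+\mathbb E\|\delta_m-\delta_0\|^2\le\big(1-2\lambda a+(6e+9e^2)\kappa^2a^2\big)\|\delta_0\|^2 .$$
Since $6e+9e^2<84$, this is at most $\eta^2\|\delta_0\|^2$.

*Sensitivity.* Now run the stage from one point on $D$ and on $D'$. At fixed arguments, changing the dataset alters each of the three terms of $V_j$ by at most $2M/n$ in expected norm. The snapshots agree, so
$$\mathbb E\|\delta_{j+1}\|\le(1+\kappa\alpha_j)\mathbb E\|\delta_j\|+6M\alpha_j/n .$$
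Unrolling gives $\sigma$.

*Error.* Finally, run the exact and finite-difference stages from one point on $D$. By Lemma 1(a), $\|\delta_{j+1}\|\le(1+\beta\alpha_j)\|\delta_j\|+\frac32b\alpha_j$. Unrolling gives $\tau$. ∎

## C Proof of the Generalization Bounds

**Proof of Theorems 1 and 2.** For Theorem 1, take the first-order algorithm with the same indices as the reference. By Lemma 1(a,b), averaged over the examples in the case of ZO-GD, Lemma 2 applies with
$$\eta_t=1-\lambda\alpha_t,\qquad\sigma_t=2L\alpha_t/n,\qquad\tau_t=b\alpha_t/2 .$$
So Lemma 3 applies with $I=[n]$, $\delta=2LH/n$ and $\Delta=bH/2$. It gives $|\epsilon_{\rm gen}|\le6\Psi(H)$.

For Theorem 2, the algorithm is its own reference, with the same $\eta_t$ and $\sigma_t$. Hence $|\epsilon_{\rm gen}|\le2L\delta$. For $L$-Lipschitz losses the uniform stability is at most $L\delta$.

For bounded losses we use the burn-in argument of Hardt et al. (2016). Take $\lambda=-\beta$ and $t_1=\lceil T^\vartheta\rceil$. Condition on $i_1,\dots,i_{t_1}$, and let $I$ be the set of indices not among them. The indices outside $I$ contribute at most $t_1/n\le2T^\vartheta/n$ to $|\epsilon_{\rm gen}|$.

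The iterate $w_{t_1+1}$ does not depend on $z_i$ for $i\in I$. Start the reference from this iterate and repeat the argument above, with this $I$ and with $H_{t_1}$ in place of $H$. The claims follow from $\beta H_{t_1}\le(T/t_1)^{\beta C}\le T^\vartheta$. ∎

**Proof of Theorems 3 and 4.** Write $A=A_\kappa$, so that $\kappa a_s\le\sqrt A$. We have $1-x\ge e^{-x-x^2}$ for $x\le1/2$. Hence each step $t$ of stage $s$ satisfies
$$h_t\ge\alpha_t\exp\Big(-\lambda\sum_{l>s}a_l-\sqrt A-A\Big).$$
With $\eta_l$ as in Lemma 4, it follows that
$$\sum_s3a_se^{\kappa a_s}\prod_{l>s}\eta_l\le3e^{\sqrt A+42A}\sum_sa_s\exp\Big(-\lambda\sum_{l>s}a_l\Big)\le\Lambda_\kappa H .$$
Lemmas 2 and 4 give $\delta\le2M\Lambda_\kappa H/n$, and Theorem 4 follows from the first bound of Lemma 3.

For Theorem 3, take first-order SVRG as the reference, so that $(\kappa,M)=(\beta,L)$. Then also $\Delta\le b\Lambda_\beta H/2$, and the second bound of Lemma 3 applies. ∎

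## D Proof of the Lower Bounds

### D.1 The Losses

**Data and coordinates.** Let $z$ be uniform on $\mathcal Z=[n^2]\times\{\pm1\}$. Call its first component its label, and write $\zeta(z)$ for its sign. Let $\mathcal X$ be the family of $n$-element subsets of $\mathcal Z$.

Let $d\ge256n^2$ and $k=2\lfloor(d-2n^2)/4\rfloor$, so that $k\ge d/4$. Write $w=(p,q,v)$ with $p,q\in\mathbb R^k$, and index $2n^2$ of the coordinates of $v$ by $\mathcal Z$. Make the orthogonal change of variables
$$x=(4p+3q)/5,\qquad y=(4q-3p)/5 .$$
Finite differences are still taken along the axes of $(p,q,v)$.

**Bumps.** Put $r=\mu/10$. For a closed convex set $B$ in $(x,v)$-space, let $\chi_B=(1-\operatorname{dist}(\cdot,B)^2/r^2)_+^2$. Then
$$\nabla\chi_B=-\frac4{r^2}(1-\|u\|^2/r^2)_+\,u,$$
where $u$ is the point minus its projection onto $B$. The vector $u$ is a 1-Lipschitz function of the point. The map $u\mapsto(1-\|u\|^2/r^2)_+u$ is 2-Lipschitz, since its Jacobian on $\|u\|<r$ is symmetric with eigenvalues in $[-2,1]$. So $\chi_B$ is $(8/r^2)$-smooth.

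For $X\in\mathcal X$, let $\mathcal V_X$ be the set of $v$ with $v_z\ge\mu/5$ for $z\in X$ and all other coordinates zero. For $j\in[k]$, put
$$B_{X,j}=\{\tfrac45\mu e_j\}\times\mathcal V_X,\qquad B'_{X,j}=\{\tfrac35\mu e_j\}\times\mathcal V_X .$$
Any two of these sets are at least $2r$ apart. Given sign vectors $\sigma_X\in\{\pm1\}^k$, define
$$P(x,v)=\theta\mu\sum_{X,j}\sigma_{X,j}\big(\tfrac35\chi_{B_{X,j}}-\tfrac45\chi_{B'_{X,j}}\big),\qquad\theta=\frac{\beta\mu}{6400}.$$
At each point at most one bump has a nonzero gradient. Comparing two points therefore involves at most two bumps, so $P$ is smooth with constant $16\theta\mu/r^2=\beta/4$.

**The loss.** Let $Q=\frac{3\beta}8(\|x\|^2+\|v\|^2)+\frac\lambda2\|y\|^2$. Let $\ell=0$ for central differences and $\ell(w)=\frac\mu2\sum_i(\nabla^2Q)_{ii}w_i$ for forward differences. In either case the estimate (2) of $Q-\ell$ equals $\nabla Q$. Set
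$$U=Q-\ell+P,\qquad f(w,z)=U(w)-\tfrac L2v_z+\psi(y,z),$$
where $\psi(\cdot,z)$ is convex, $(\beta/2)$-smooth and $(L/2)$-Lipschitz.

The curvature of $f$ lies in $[\beta/2,\beta]$ in the variables $(x,v)$, and in $[\lambda,\lambda+\beta/2]$ in $y$. Gradients for two examples differ by at most $\sqrt{L^2/2+L^2}\le2L$. Thus $f\in\mathcal F(L,\beta,\lambda)$. We use two choices of $(\sigma,\psi)$.

*Instance I.* With $\operatorname{sgn}0=1$, take
$$\sigma_X=\operatorname{sgn}\Big(\sum_{z\in X}\zeta(z)\Big)\mathbf 1,\qquad\psi(y,z)=-\frac{L\,\zeta(z)}{2\sqrt k}\langle\mathbf 1,y\rangle .$$

*Instance II.* Choose $s_X\in\{\pm1\}^{k/2}$ with $\langle s_X,s_{X'}\rangle\le k/4$ whenever $X\ne X'$. For random signs, Hoeffding's inequality shows that a given pair fails with probability at most $e^{-k/16}\le e^{-4n^2}$. There are fewer than $(2n^2)^{2n}\le e^{4n^2}$ pairs, so such a choice exists.

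Put $\sigma_X=(\mathbf 1,s_X)$, and let $\mathcal K_z$ be the convex cone generated by $\{\sigma_X:z\in X\}$. Take
$$\psi(y,z)=\rho\big(\operatorname{dist}(y,\mathcal K_z+\mu\mathbb B)\big),\qquad\rho(s)=\begin{cases}\beta s^2/4,&s\le L/\beta,\\ Ls/2-L^2/(4\beta),&s>L/\beta.\end{cases}$$
This is the Moreau envelope of $\frac L2\operatorname{dist}(\cdot,\mathcal K_z+\mu\mathbb B)$ with parameter $2/\beta$, so it has the three required properties. Note that $\rho(s)\ge\frac14\min\{\beta s^2,Ls\}$.

The vector $a=(-\frac12\mathbf 1,s_X)$ satisfies $\|a\|\le\sqrt k$ and $\langle a,\sigma_X\rangle=k/4$, while $\langle a,\sigma_{X'}\rangle\le0$ for $X'\ne X$. Hence
$$\operatorname{dist}(\sigma_X/\sqrt k,\ \mathcal K_z)\ge1/4\qquad\text{for }z\notin X.\tag{5}$$

### D.2 The Trajectory

Let $\pi_t$ be the point mass at $z_{i_t}$ for ZO-SGD, and the empirical distribution for the other two algorithms. Put $\zeta_t=\sum_z\pi_t(z)\zeta(z)$. Regarding $\pi_t$ as a vector in $v$-space, define
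$$v_1=0,\qquad v_{t+1}=(1-\tfrac34\beta\alpha_t)v_t+\tfrac L2\alpha_t\pi_t .\tag{6}$$
Then $v_t\ge0$ and $\|v_t\|\le2L/(3\beta)$. The support $X_t$ of $v_t$ is the union of the supports of $\pi_1,\dots,\pi_{t-1}$. If $|X_t|=n$, then the examples of $D$ are distinct and $X_t$ is the set $X$ of all of them.

Let $\nu>0$ be the smallest positive entry of any $v_t$, over the finitely many datasets, index sequences and times. It does not depend on $d$ or $\mu$. For ZO-GD and ZO-SVRG, $v_t$ is a nondecreasing multiple of the empirical distribution, so $\nu\ge\alpha_1L/(2n)$.

Put $\theta'=\theta$ for forward differences and $\theta'=\theta/2$ for central differences.

**Lemma 5.** If $\mu\le5\nu$, the iterates have $x_t=0$, their $v$-part is (6), and
$$y_{t+1}=(1-\lambda\alpha_t)y_t+\alpha_t\theta'\sigma_X\,\mathbb I\{|X_t|=n\}+\frac{\alpha_tL\zeta_t}{2\sqrt k}\mathbf 1 .$$
The last term is present in Instance I only.

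**Proof.** Suppose the claim holds up to time $t$. The function $P$ vanishes whenever all entries of $x$ are nonpositive. So the only query points at which $P$ can be nonzero are those obtained by increasing some $p_j$ or $q_j$ by $\mu$. These points have $v=v_t$, and $x=\frac45\mu e_j$ or $x=\frac35\mu e_j$ respectively.

If $|X_t|<n$, then $v_t$ is at distance at least $\mu/5$ from every $\mathcal V_{X'}$, and the estimate of $P$ is zero.

If $|X_t|=n$, then $v_t\in\mathcal V_X$. The $(p_j,q_j)$-components of the estimate of $P$ are $\theta'\sigma_{X,j}(\frac35,-\frac45)$. In the variables $(x,y,v)$, the estimate is therefore $(0,-\theta'\sigma_X,0)$.

Linear terms are differenced exactly. In Instance II, $y_t$ is zero or a positive multiple of $\sigma_X$, so $y_t\in\mathcal K_z$ for every example $z$ of $D$. For these $z$, the function $\psi(\cdot,z)$ vanishes at all query points. This proves the induction step for ZO-SGD and ZO-GD.

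It also shows that, at all iterates so far and for $z$ in $D$, $g(w,z)$ is the estimate of $U$ at $w$ plus a vector depending only on $z$. Hence the ZO-SVRG direction equals $g_D(w_t)$, and the step holds for ZO-SVRG too. ∎

### D.3 Proof of Theorem 5

Put $\Delta_0=bH_{t_0}/25600$ and
$$d_0=\max\Big\{256n^2,\ \Big(\frac b{5\beta\nu}\Big)^2,\ \Big(\frac{204800}{\beta H_{t_0}}\Big)^2\Big\}.$$
For $d\ge d_0$ we have $\mu\le5\nu$ and $\mu\le\Delta_0/8$. The bound $\nu\ge\alpha_1L/(2n)$ gives the stated order of $d_0$.

Let $E$ be the event that the $n$ labels are distinct and, in the case of ZO-SGD, that every index is drawn by time $t_0$. The first condition has probability at least $1/2$. The second is independent of it and has probability at least $1-ne^{-t_0/n}\ge1/2$. So $\mathbb P(E)\ge1/4$, and $E$ is independent of the signs. Define
$$W=\theta'\sqrt k\sum_th_t\,\mathbb I\{|X_t|=n\}\ge0 .$$
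On $E$ we have $W\ge\theta'\sqrt kH_{t_0}\ge\Delta_0$.

The term $U$ cancels in $R-R_D$. The term $-\frac L2v_z$ contributes
$$\frac L2\Big(\frac1n\sum_iv_{z_i}-\frac1{2n^2}\sum_zv_z\Big),\qquad v=v_{T+1}.$$
This is nonnegative, because $v$ is nonnegative and supported on $D$. It remains to bound the contribution of $\psi$.

*Part (a), Instance I.* Let $\bar\zeta=\frac1n\sum_i\zeta(z_i)$. By Lemma 5,
$$Y:=\frac{\langle\mathbf 1,y_{T+1}\rangle}{\sqrt k}=\frac L2\sum_th_t\zeta_t+W\operatorname{sgn}\bar\zeta .$$
The contribution of $\psi$ is $\frac L2\bar\zeta Y$. We have $\mathbb E[\bar\zeta\zeta_t]=1/n$, and Hölder's inequality gives $\mathbb E|\bar\zeta|\ge(\mathbb E\bar\zeta^2)^{3/2}(\mathbb E\bar\zeta^4)^{-1/2}\ge1/\sqrt{3n}$. Therefore
$$\epsilon_{\rm gen}\ge\frac{L^2H}{4n}+\frac{L\Delta_0}{8\sqrt{3n}}.\tag{7}$$

*Part (a), Instance II.* Here $\psi\ge0$, and $\psi(y_{T+1},z_i)=0$ for all $i$. On $E$ we have $y_{T+1}=W\sigma_X/\sqrt k$. A fresh example $z$ lies outside $X$ with probability at least $1/2$, and then (5) gives
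$$\operatorname{dist}(y_{T+1},\mathcal K_z+\mu\mathbb B)\ge W/4-\mu\ge\Delta_0/8 .$$
Therefore
$$\epsilon_{\rm gen}\ge\frac1{32}\min\{\beta(\Delta_0/8)^2,\ L\Delta_0/8\}.\tag{8}$$
The larger of the right sides of (7) and (8) is at least $c\,\Psi(H_{t_0})$.

*Part (b).* Use Instance I. Let $D$ have distinct labels and all signs $+1$, and obtain $D'$ by replacing $z_n$ with a copy of $z_1$. Both runs have $\zeta_t=1$. We have $W=0$ on $D'$ and $\mathbb EW\ge\Delta_0/2$ on $D$.

Let $z_+$ and $z_-$ be the two examples carrying some unused label. At either output, $f(\cdot,z_-)-f(\cdot,z_+)=LY$. Hence the outputs $w,w'$ satisfy
$$\mathbb E[f(w,z_-)-f(w',z_-)]+\mathbb E[f(w',z_+)-f(w,z_+)]\ge L\Delta_0/2 .$$
The uniform stability is thus at least $L\Delta_0/4$.

*The Lipschitz version.* Let $\lambda=0$ and $b\le L$. Then $U$ is convex and $\beta$-smooth. At every query point,
$$\|\nabla Q\|\le\tfrac L2+\tfrac34\beta\mu,\qquad\|\nabla P\|\le\tfrac14\beta\mu,\qquad\|\nabla\ell\|\le\tfrac b2 .$$
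So $\|\nabla U\|\le2L$ at these points.

Replace $U$ by $\tilde U(w)=\inf_u\{U(u)+2L\|w-u\|\}$. This function is convex and $2L$-Lipschitz, and it equals $U$ wherever $\|\nabla U\|\le2L$. It is $\beta$-smooth, because its conjugate is the $(1/\beta)$-strongly convex function $U^*$ restricted to $2L\mathbb B$.

The new loss is $3L$-Lipschitz and produces the same iterates. Since $\tilde U$ does not depend on $z$, all the bounds above remain valid. ∎
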